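# Global convergence of the Method of Moving Asymptotes with nonsummable forcing sequences: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes-Ruggiero, Sachine and Santos relaxed the conservative condition of the Method of Moving Asymptotes (MMA) by a forcing sequence $\mu_k$, and established global convergence when this sequence is summable. We show that $\mu_k\to0$ is enough if the problem has $n$ variables and data of class $C^r$ with $r\ge\max\{2,n-1\}$. For $C^2$ data in any dimension, $\mu_k$ may be $b_k$ times the KKT residual whenever $\sum b_k^2<\infty$. As in the earlier analysis, the curvature parameters are bounded away from zero, and no constraint qualification is imposed.

Both results are sharp when the curvature parameters follow Svanberg's rule and the distances to the asymptotes are chosen freely in a range of ratio at least two. For $n\ge4$, $0<\beta<1$ and any nonincreasing $b_k>0$ with $\sum b_k^2=\infty$, we construct a $C^{n-2,\beta}$ problem and a run with a non-KKT limit point. The construction covers both $\mu_k=b_k^2$ and the residual-based choice. With the spectral updating, it needs one more variable.

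**Keywords:** nonlinear programming, Method of Moving Asymptotes, global convergence, forcing sequence, Morse–Sard theorem.

**AMS Classification:** 49M37, 65K05, 90C30.

## 1 Introduction

This paper determines how slowly the relaxation of the conservative condition may vanish in the Method of Moving Asymptotes (MMA). The method addresses the problem

$$
\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0,\ i=1,\dots,m,\quad x\in X, \tag{1}
$$

where $X=\{x\in\mathbb R^n: x_j^{\min}\le x_j\le x_j^{\max}\}$ and $x_j^{\min}<x_j^{\max}$. The functions $f_i$ are of class $C^r$, $r\ge2$, on an open set $U\supset X$.

Svanberg introduced the MMA in 1987 [14]. In 2002 he proved global convergence for a version that accepts a trial point only if the models overestimate the functions there [15]. In 2010, Gomes-Ruggiero, Sachine and Santos [6] allowed this condition to be violated by a tolerance $\mu_k$, following an idea of Li and Fukushima [8]. Their Theorem 1 states that the iterates approach the set of Karush–Kuhn–Tucker (KKT) points if $\sum\mu_k<\infty$.

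Nonsummable tolerances have been studied for other methods. For unconstrained line searches, Grapiglia and Sachs [7] obtain $\liminf\|\nabla f(x^k)\|=0$ from tolerances that tend to zero, and a full limit from tolerances of order $o(\|\nabla f(x^k)\|^2)$. For perturbed gradient and subgradient methods, a Sard-type condition on the critical values is a known way to control vanishing errors [2, 4, 12]. The recent Kurdyka–Łojasiewicz framework of [17] gives convergence of the whole sequence. It starts from a monotone surrogate of the objective values, which in our setting is what summability provides.

Our first contribution, Theorem 1, removes the summability hypothesis of [6] when $r\ge n-1$. This covers all $C^\infty$ problems, and all $C^2$ problems in at most three variables. The Morse–Sard theorem, and its version for piecewise smooth functions [1], would ask for $r\ge n$. We gain one derivative by showing that the merit function can keep increasing only near a constraint or near a point with nonzero curvature.

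Theorem 1 also treats the residual-based choice $\mu_k=N_k/(k+1)^p$, which is used in [6] with $p=1.1$. Every $p>1/2$ is admissible for $C^2$ data in any dimension, and every $p>0$ is admissible when $r\ge n-1$.

Our second contribution, Theorem 2, shows that the thresholds $r=n-1$ and $p=1/2$ cannot be lowered. This result is for Svanberg's curvature rule, with the distances to the asymptotes chosen freely between bounds of ratio at least two. The analyses in [6, 15] allow such free choices. The example combines a function of Whitney's type [9, 16] with an oscillation that carries the iterates along its critical set. Ríos-Zertuche [10] used a related mechanism for the subgradient method on a Lipschitz function. Here the function has $n-2$ derivatives, the steps are exact MMA steps, and the example must work for every nonincreasing nonsummable sequence.

Section 2 recalls the MMA, and Section 3 states the algorithm. Global convergence is proved in Section 4 and sharpness in Section 5. Section 6 contains final remarks.

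## 2 The Method of Moving Asymptotes

As in [6, 15], we work with the enlarged problem

$$
\begin{array}{ll}
\text{minimize} & F_0(x,y)=f_0(x)+\sum_{i=1}^m\left(c_iy_i+\tfrac12d_iy_i^2\right)\\
\text{subject to} & f_i(x)-y_i\le0,\ \ i=1,\dots,m,\qquad x\in X,\ \ y\ge0,
\end{array} \tag{2}
$$

where $c_i\ge0$ and $d_i>0$. Write $a^\pm=\max\{0,\pm a\}$, $f^+=(f_1^+,\dots,f_m^+)$ and $L=f_0+\sum_i\lambda_if_i$. Let $R(x,y,\lambda)$ be the Euclidean norm of the vector with components

$$
(x_j-x_j^{\min})(\partial_jL)^+,\quad (x_j^{\max}-x_j)(\partial_jL)^-,\quad (f_i(x)-y_i)^+,\quad \lambda_i(f_i(x)-y_i)^-. \tag{3}
$$

A pair $(x,y)$ with $x\in X$ is a KKT point of (2) if and only if, for some $\lambda$, we have $R(x,y,\lambda)=0$ and

$$
y_i\ge0,\qquad 0\le\lambda_i\le c_i+d_iy_i,\qquad y_i(c_i+d_iy_i-\lambda_i)=0\qquad(1\le i\le m). \tag{4}
$$

The set of KKT points is denoted by $\Omega$. Every $(x,y)\in\Omega$ satisfies $y=f^+(x)$.

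Fix $S=\prod_j[\sigma_j^{\min},\sigma_j^{\max}]$ with $0<\sigma_j^{\min}<\sigma_j^{\max}$, and put $\hat\sigma=\max_j\sigma_j^{\max}$. Given an iterate $x^k$, distances $\sigma\in S$ and curvature parameters $\rho_i>0$, set $s=x-x^k$. The models are

$$
g_i(x)=f_i(x^k)+\sum_{j=1}^n\left(\frac{p_{ij}}{\sigma_j-s_j}+\frac{q_{ij}}{\sigma_j+s_j}-\frac{p_{ij}+q_{ij}}{\sigma_j}\right),\qquad i=0,\dots,m,
$$

with

$$
p_{ij}=\sigma_j^2(\partial_jf_i(x^k))^++\frac{\rho_i\sigma_j}4,\qquad q_{ij}=\sigma_j^2(\partial_jf_i(x^k))^-+\frac{\rho_i\sigma_j}4.
$$

The *subproblem* is (2) with each $f_i$ replaced by $g_i$ and with $X$ replaced by

$$
X^k=\{x\in X:|x_j-x_j^k|\le0.9\sigma_j,\ j=1,\dots,n\}.
$$

Since $(\sigma_j-s_j)^{-3}+(\sigma_j+s_j)^{-3}\ge2\sigma_j^{-3}$, the models satisfy

$$
g_i(x^k)=f_i(x^k),\qquad\nabla g_i(x^k)=\nabla f_i(x^k),\qquad\nabla^2g_i\succeq\rho_i\operatorname{diag}(\sigma_j^{-2})\ \text{ on }X^k. \tag{5}
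$$

The subproblem is convex, satisfies Slater's condition and has a unique solution. Hence it admits multipliers.

## 3 The MMA with a relaxed conservative condition

Fix $0<\rho_i^{\min}\le\bar\rho$, and set $\rho_i^0=\bar\rho$.

**Algorithm 1**

- **Step 1.** Take $x^1\in X$, $y^1=f^+(x^1)$, $\lambda^1=0$ and $k=1$.
- **Step 2.** If $(x^k,y^k)\in\Omega$, stop.
- **Step 3.** Choose $\mu_k\ge0$, $\sigma=\sigma^k\in S$ and $\rho_i\in[\rho_i^{\min},\max\{\bar\rho,\rho_i^{k-1}\}]$ for $i=0,\dots,m$.
- **Step 4.** Solve the subproblem, obtaining $(\hat x,\hat y)$ and multipliers $\hat\lambda$.
- **Step 5.** Test the relaxed conservative condition
$$
f_i(\hat x)\le g_i(\hat x)+\mu_k\max\{1,|g_i(\hat x)|\},\qquad i=0,\dots,m. \tag{6}
$$
If it fails, multiply $\rho_i$ by a factor in $[1.1,10]$ for each violating index and return to Step 4. Otherwise set $(x^{k+1},y^{k+1},\lambda^{k+1})=(\hat x,\hat y,\hat\lambda)$ and $\rho_i^k=\rho_i$, increase $k$ and go to Step 2.

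For $\bar\rho$ large enough, Step 3 includes the following two rules. Both start from prescribed values at $k=1$.

- **(R1)** Svanberg's rule [15]: $\rho_i=\max\{0.1\rho_i^{k-1},\rho_i^{\min}\}$.
- **(R2)** The spectral rule [5, 6]. Compute
$$
\rho_i^*=\frac1n\sum_j\left(\eta_i\sigma_j^2-2\sigma_j|\partial_jf_i(x^k)|\right),
$$
where $\eta_i$ is a Rayleigh quotient projected onto a fixed interval $[\eta_i^{\min},\eta_i^{\max}]\subset(0,\infty)$. Take $\rho_i=\max\{\rho_i^*,\rho_i^{\min}\}$ if $\rho_i^*>0$, and use (R1) otherwise.

The lower bound in (R2) is not printed in the algorithm of [6]. It is assumed in the analysis there, through the set $Q$.

We write $s^k=x^{k+1}-x^k$ and $R_k=R(x^k,y^k,\lambda^k)$. The numbers $\mu_k$ may depend on the history of the run. For instance, the experiments in [6] use

$$
\mu_k=b_kN_k,\qquad N_k=\min\{R_k,R_{k-1},R_{k-2},N_{\max}\}, \tag{7}
$$

with $b_k=(k+1)^{-1.1}$. Here $N_{\max}>0$ is fixed, and indices below $1$ are omitted.

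## 4 Theoretical analysis of global convergence

A run that stops does so at a KKT point, so we consider infinite runs.

**Theorem 1.** *Let $f_0,\dots,f_m$ be of class $C^r$, $r\ge2$. Assume that one of the following holds:*

*(a) $\mu_k\to0$ and $r\ge n-1$;*

*(b) $\mu_k\to0$ and the set $F_0(\Omega)$ has empty interior;*

*(c) $\mu_k\le\varepsilon_k+b_kR_k$, where $\varepsilon_k,b_k\ge0$ and $\sum_k(\varepsilon_k+b_k^2)<\infty$.*

*Then Algorithm 1 satisfies $\operatorname{dist}((x^k,y^k),\Omega)\to0$. Moreover, $s^k\to0$ and $F_0(x^k,y^k)$ converges.*

Theorem 1 of [6] is case (c) with $b_k\equiv0$. The proof requires several lemmas. The first one, essentially from [6, 15], shows that the algorithm is well defined.

**Lemma 1.** *Each outer iteration ends after finitely many trials, and the parameters $\rho_i^k$ are bounded.*

**Proof:** Let $\Lambda$ bound all $\|\nabla^2f_i\|$ on $X$. If $\rho_i\ge\Lambda\hat\sigma^2$, then (5) and Taylor's theorem give $g_i\ge f_i$ on $X^k$. So Step 5 increases $\rho_i$ only while $\rho_i<\Lambda\hat\sigma^2$, which happens finitely often. By induction, $\rho_i^k\le\max\{\bar\rho,10\Lambda\hat\sigma^2\}$. ■

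From now on, $g_i^k$ denotes the accepted model at iteration $k$. By Lemma 1, these models and their first two derivatives are bounded on $X^k$, uniformly in $k$.

Under (6), the pair $(x^k,y^k)$ need not be feasible for the next subproblem. We therefore measure progress after eliminating $y$. Define

$$
\varphi_i(t)=c_it^++\tfrac12d_i(t^+)^2,\qquad\Phi=f_0+\sum_{i=1}^m\varphi_i\circ f_i,\qquad\Psi_k=g_0^k+\sum_{i=1}^m\varphi_i\circ g_i^k.
$$

Each $\varphi_i$ is convex, nondecreasing and locally Lipschitz, and $\Phi(x)=F_0(x,f^+(x))$. The point $x^{k+1}$ minimizes $\Psi_k$ on $X^k$, and $y_i^{k+1}=g_i^k(x^{k+1})^+$.

**Lemma 2.** *The sequences $y^k$, $\lambda^k$ and $R_k$ are bounded, and there are $\alpha,C>0$ such that, for all $k$,*

$$
\Psi_k(x^{k+1})\le\Phi(x^k)-\alpha\|s^k\|^2, \tag{8}
$$

$$
\Phi(x^{k+1})\le\Phi(x^k)-\alpha\|s^k\|^2+C\mu_k, \tag{9}
$$

$$
R_{k+1}+\|y^{k+1}-f^+(x^{k+1})\|\le C\|s^k\|. \tag{10}
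$$

**Proof:** By (5), $\Psi_k$ is strongly convex with modulus $2\alpha=\rho_0^{\min}/\hat\sigma^2$, and $\Psi_k(x^k)=\Phi(x^k)$. This gives (8).

The values of $f_i$ and $g_i^k$ lie in a fixed bounded interval, on which $\varphi_i$ is Lipschitz and nondecreasing. Thus (6) yields $\Phi(x^{k+1})\le\Psi_k(x^{k+1})+C\mu_k$, and (9) follows.

The formula for $y^{k+1}$ shows that it is bounded. Conditions (4) are among the KKT conditions of the subproblem, so they hold at $(y^{k+1},\lambda^{k+1})$. Hence $\lambda^{k+1}$ and $R_{k+1}$ are bounded too.

By (5), both $g_i^k-f_i$ and its gradient are $O(\|s^k\|)$ at $x^{k+1}$. This bounds the second term in (10). If $\|s^k\|<0.9\min_j\sigma_j^{\min}$, the move limits are inactive. The components (3) then vanish when the $f_i$ are replaced by the $g_i^k$, so $R_{k+1}=O(\|s^k\|)$. For longer steps, the same estimate follows from the boundedness of $R_{k+1}$. ■

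**Lemma 3.** *If $x^k\to x^*$ and $s^k\to0$ along a subsequence, then $(x^{k+1},y^{k+1})\to(x^*,f^+(x^*))$ along it, and this limit belongs to $\Omega$.*

**Proof:** Use (10), take a limit point of $\lambda^{k+1}$, and pass to the limit in (3) and (4). ■

We call $x^*$ an *ascent point* of the run if, along some subsequence,

$$
x^k\to x^*,\qquad s^k\to0,\qquad\Phi(x^{k+1})>\Phi(x^k).
$$

By Lemma 3, $(x^*,f^+(x^*))\in\Omega$ for every ascent point. The next lemma is the level-crossing argument familiar from perturbed gradient methods (cf. [2, 12]).

**Lemma 4.** *Let $\mu_k\to0$. Every number $\gamma$ with $\liminf\Phi(x^k)<\gamma<\limsup\Phi(x^k)$ is the value of $\Phi$ at an ascent point.*

**Proof:** There are infinitely many $k$ with $\Phi(x^k)<\gamma\le\Phi(x^{k+1})$. For these indices, (9) gives $\alpha\|s^k\|^2\le C\mu_k\to0$. Any limit point $x^*$ of the corresponding $x^k$ is an ascent point, and $\Phi(x^*)=\gamma$ by continuity. ■

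It remains to show that ascent points have few values. We use the Morse–Sard theorem [11] in the following form: the critical values of a $C^r$ map from a $p$-dimensional $C^r$ manifold into $\mathbb R^q$ form a null set if $r\ge\max\{1,p-q+1\}$. The classical splitting argument saves one derivative where the Hessian is nonzero.

**Lemma 5.** *If $\psi\in C^r(U)$ and $r\ge\max\{2,n-1\}$, then $\{\psi(x):\nabla\psi(x)=0,\ \nabla^2\psi(x)\ne0\}$ is a null set.*

**Proof:** By a countable covering, it suffices to work near one such point. Choose orthogonal coordinates $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $\partial_t^2\psi\ne0$ at that point. Locally, $\{\partial_t\psi=0\}$ is the graph of a $C^{r-1}$ function $t(u)$. If $n=1$, this graph is a point and we are done.

Otherwise, let $H(u)=\psi(u,t(u))$. Its gradient $\nabla H(u)=\nabla_u\psi(u,t(u))$ is $C^{r-1}$, so $H$ is a $C^r$ function of $n-1$ variables. The critical values of $\psi$ in this neighborhood are critical values of $H$, and the Morse–Sard theorem applies. ■

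To handle the constraints, let $\mathcal C$ be the family of functions $f_i$ ($i\ge1$), $x_j-x_j^{\min}$ and $x_j-x_j^{\max}$. For $I\subset\{1,\dots,m\}$ and $J\subset\mathcal C$, put

$$
\psi_I=f_0+\sum_{i\in I}\left(c_if_i+\tfrac12d_if_i^2\right).
$$

Let $\mathcal M_J$ be the set of points of $U$ at which the members of $J$ vanish and have linearly independent gradients. If nonempty, it is a $C^r$ manifold of dimension $n-|J|$.

**Lemma 6.** *Let $(x^*,y^*)\in\Omega$, $I=\{i\ge1:f_i(x^*)>0\}$ and $I_0=\{i\ge1:f_i(x^*)=0\}$. Then $\Phi(x^*)=\psi_I(x^*)$, and $x^*$ is a critical point of $\psi_I|_{\mathcal M_J}$ for some $J$. One can take $J\ne\emptyset$ unless $x^*\in\operatorname{int}X$ and $\nabla f_i(x^*)=0$ for all $i\in I_0$.*

**Proof:** The equality is immediate. By (3) and (4), $\lambda_i=c_i+d_if_i(x^*)$ for $i\in I$, and $\lambda_i=0$ for $i\notin I\cup I_0$. Hence $\nabla\psi_I(x^*)$ lies in the span of the gradients of those members of $\mathcal C$ that vanish at $x^*$. Choose $J$ among these members so that its gradients form a basis of the span. ■

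The following result is the key to case (a).

**Lemma 7.** *If $r\ge\max\{2,n-1\}$, the values of $\Phi$ at ascent points form a null set.*

**Proof:** Let $x^*$ be an ascent point, with $I$, $I_0$ and $J$ as in Lemma 6. There are finitely many possibilities for these sets. If $J\ne\emptyset$, then $\dim\mathcal M_J\le n-1\le r$, so $\Phi(x^*)$ lies in the null set of critical values of $\psi_I|_{\mathcal M_J}$.

We may therefore assume that $\nabla\psi_I(x^*)=0$ and that $\nabla f_i(x^*)=0$ for all $i\in I_0$. If $\nabla^2\psi_I(x^*)\ne0$, apply Lemma 5 to $\psi_I$. If $\nabla^2\psi_I(x^*)=0$ but $\nabla^2f_i(x^*)\ne0$ for some $i\in I_0$, apply Lemma 5 to $\psi_I+f_i$. This function is critical at $x^*$, has a nonzero Hessian there, and takes the value $\Phi(x^*)$.

The remaining case is that $\nabla^2\psi_I(x^*)=0$ and $\nabla^2f_i(x^*)=0$ for all $i\in I_0$. We show that it is impossible. Take $k$ large in the subsequence that defines $x^*$. At both $x^k$ and $x^{k+1}$, we then have $f_i>0$ for $i\in I$ and $f_i<0$ for the constraints outside $I\cup I_0$.

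The convex function $g_0^k+\sum_{i\in I}\varphi_i\circ g_i^k$ has the same value and gradient as $\psi_I$ at $x^k$. Therefore

$$
\begin{aligned}
\psi_I(x^{k+1})&=\psi_I(x^k)+\nabla\psi_I(x^k)^Ts^k+o(\|s^k\|^2)\\
&\le g_0^k(x^{k+1})+\sum_{i\in I}\varphi_i(g_i^k(x^{k+1}))+o(\|s^k\|^2).
\end{aligned}
$$

For $i\in I_0$, the same reasoning gives $f_i(x^{k+1})\le g_i^k(x^{k+1})+o(\|s^k\|^2)$, and hence

$$
\varphi_i(f_i(x^{k+1}))\le\varphi_i(g_i^k(x^{k+1}))+o(\|s^k\|^2).
$$

For the other constraints, $\varphi_i(f_i(x^{k+1}))=0\le\varphi_i(g_i^k(x^{k+1}))$. Adding these inequalities and using (8), we obtain

$$
\Phi(x^{k+1})\le\Psi_k(x^{k+1})+o(\|s^k\|^2)\le\Phi(x^k)-\alpha\|s^k\|^2+o(\|s^k\|^2).
$$

This contradicts $\Phi(x^{k+1})>\Phi(x^k)$. ■

We can now prove the main result.

**Proof of Theorem 1:** We first show that $\Phi(x^k)$ converges and that $\mu_k\to0$. In cases (a) and (b), suppose that the bounded sequence $\Phi(x^k)$ diverges. By Lemma 4, the values at ascent points contain an interval. This contradicts Lemma 7 in case (a), and Lemma 3 in case (b).

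In case (c), (10) and Young's inequality give, for $k\ge2$ and some constant $C'$,

$$
C\mu_k\le\tfrac\alpha2\|s^{k-1}\|^2+C'(\varepsilon_k+b_k^2).
$$

Insert this in (9) and sum over $k$. Since $\Phi$ is bounded on $X$, we get $\sum\|s^k\|^2<\infty$, and then $\sum\mu_k<\infty$. By (9), the bounded sequence $\Phi(x^k)+C\sum_{j\ge k}\mu_j$ is nonincreasing, so $\Phi(x^k)$ converges.

In all three cases, (9) now gives $s^k\to0$. By Lemma 3 and compactness, every subsequence of $(x^k,y^k)$ has a further subsequence that converges to a point of $\Omega$. Thus the distance to $\Omega$ tends to zero. Finally, $F_0(x^k,y^k)-\Phi(x^k)\to0$ by (10). ■

Case (b) has two consequences that do not depend on the dimension. The second uses the genericity argument of [13].

**Corollary 1.** *Let the data be $C^2$ and let $\mu_k\to0$.*

*(i) If the data are semialgebraic, the conclusions of Theorem 1 hold.*

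*(ii) For almost every $a\in\mathbb R^n$, every such run on the problem with objective $f_0(x)+a^Tx$ converges to a single KKT point.*

**Proof:** (i) The critical set of $\psi_I|_{\mathcal M_J}$ is semialgebraic, so it is a finite union of connected smooth manifolds [3, Section 2.9]. The function $\psi_I$ is constant on each of them. By Lemma 6, $F_0(\Omega)$ is finite.

(ii) For each pair $(I,J)$, consider the $C^1$ map

$$
(x,\xi)\mapsto-\nabla\psi_I(x)-\sum_{e\in J}\xi_e\nabla e(x)
$$

from the $n$-dimensional manifold $\mathcal M_J\times\mathbb R^J$ into $\mathbb R^n$. Almost every $a$ is a regular value of all these maps, and then its preimages are countable. By Lemma 6, the perturbed problem has countably many KKT points, so case (b) applies. Since $s^k\to0$, the set of limit points of $x^k$ is connected. Being countable, it is a single point, and (10) gives the convergence of $y^k$. ■

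## 5 Sharpness of the convergence conditions

In this section, the box $X$ and the parameters of the algorithm are fixed arbitrarily, subject to

$$
\sigma_j^{\max}\ge2\sigma_j^{\min},\qquad j=1,\dots,n. \tag{11}
$$

We also fix a positive nonincreasing sequence $b_k$. The forcing sequence is either $\mu_k=b_k^2$ for all $k$, or $\mu_k=b_kN_k$ for all $k$, as in (7).

**Theorem 2.** *Assume (11), let $f_i\equiv-1$ for $i\ge1$, and let Algorithm 1 use rule (R1).*

*(i) If $b_k\not\to0$, there are a convex quadratic $f_0$, a starting point and distances $\sigma^k\in S$ for which no limit point is a KKT point.*

*(ii) If $\sum b_k^2=\infty$, $n\ge4$ and $0<\beta<1$, there are $f_0\in C^{n-2,\beta}$, a starting point and distances $\sigma^k\in S$ for which some limit point is not a KKT point.*

*With rule (R2), statement (i) holds for $n\ge2$, and statement (ii) holds for $n\ge5$ with $f_0\in C^{n-3,\beta}$.*

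We first show that the asymptotes can steer the iterates wherever the gradient is small. We then construct a function that can be climbed in this way.

### 5.1 Steering the iterates

Let $v=(1,\dots,1)^T/\sqrt n$ and $V=v^\perp$. Write $z=tv+u$ with $u\in V$. Given $h\in C^2(V)$ with $\|\nabla^2h\|\le1/2$, put

$$
F(z)=t^2+h(u),\qquad\theta=\frac1{20\sqrt n}.
$$

Write $\rho=\rho_0^{\min}$. If every first trial is accepted, rule (R1) generates predetermined values $\rho_0^k\ge\rho$. They equal $\rho$ from some index $k_0$ on. Set $\bar b_k=5^{-k_0}\min\{1,b_k\}$.

A sequence $(a_k,u^k)_{k\ge k_0}$ is called *admissible* if $a_k$ is nonincreasing, $0<a_k\le\bar b_k$, $u^k\in V$, $\|u^k\|\le4$, $\nabla h(u^{k_0})=0$, and each step is of one of two types:

- a *descent step*: $u^{k+1}=u^k-\tau_k\nabla h(u^k)$, where $\tau_k=\frac12(1+a_{k+1}/a_k)\in(\frac12,1]$;
- a *free step*: $\|\nabla h(u^k)\|\le\theta a_k$ and $\|u^{k+1}-u^k\|\le\theta a_k$.

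Let $\bar x$ be the center of $X$ and let $\Sigma=\operatorname{diag}(\sigma_j^{\min})$. For $\omega>0$, define

$$
x=\bar x+\omega\Sigma z,\qquad f_0(x)=\nu F(z),\qquad\nu=\rho\omega^2/3. \tag{12}
$$

**Lemma 8.** *If $\omega$ is small enough, every admissible sequence is realized by a run of Algorithm 1 with rule (R1). In this run, $z^k=(-1)^ka_kv+u^k$ for $k\ge k_0$, and every first trial is accepted.*

**Proof:** Put $t_k=(-1)^ka_k$ for $k\ge k_0$. For $k<k_0$, put $u^k=u^{k_0}$, define $t_k$ backwards by $t_{k+1}=(1-0.8\rho/\rho_0^k)t_k$, and set $a_k=|t_k|$. These factors lie in $[1/5,1)$. Hence the whole sequence $a_k$ is nonincreasing, and $a_k\le\min\{1,b_k\}$. Let $z^k=t_kv+u^k$, so that $\|z^k\|\le5$.

We claim that

$$
z^{k+1}=z^k-\frac{\rho}{\rho_0^k}D_k\nabla F(z^k), \tag{13}
$$

where $D_k$ is diagonal with entries in $[0.4,1.1]$. For $k<k_0$, take $D_k=0.4I$. For $k\ge k_0$, note that $(1-2\tau_k)t_k=t_{k+1}$, so $D_k=\tau_kI$ works for a descent step. For a free step,

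$$
\|z^{k+1}-z^k+\tau_k\nabla F(z^k)\|\le2\theta a_k,\qquad|\partial_jF(z^k)|\ge\frac{2a_k}{\sqrt n}-\theta a_k\ge\frac{a_k}{\sqrt n}.
$$

It therefore suffices to change each entry of $\tau_kI$ by at most $2\theta\sqrt n=0.1$. This proves (13).

Next we realize (13) as an MMA step. With $\gamma_j=\partial_jf_0(x^k)$, the minimizer of $g_0$ between the asymptotes is given by

$$
s_j=\sigma_j\frac{\sqrt{q_{0j}}-\sqrt{p_{0j}}}{\sqrt{q_{0j}}+\sqrt{p_{0j}}}=-\frac{\sigma_j^2}{\rho_0^k}E_j\gamma_j,\qquad E_j=\frac4{\left(1+\sqrt{1+4\sigma_j|\gamma_j|/\rho_0^k}\right)^2}.
$$

By (12), $\gamma_j=\rho\omega\,\partial_jF(z^k)/(3\sigma_j^{\min})$. In the variables $z$, this step therefore has the form (13), with diagonal entries $(\sigma_j/\sigma_j^{\min})^2E_j/3$.

For small $\omega$, we have $0.9\le E_j\le1$ for all $k$ and all $\sigma_j\in[\sigma_j^{\min},2\sigma_j^{\min}]$. On this interval, the entry varies continuously from at most $1/3$ to at least $1.2$. So we can choose $\sigma^k\in S$ that produces $D_k$.

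All steps are $O(\omega)$ in the variables $x$. For small $\omega$, the new point thus lies in the interior of $X^k$, and $-1\le g_i<0$ there for $i\ge1$. It solves the subproblem with $\hat y=\hat\lambda=0$, and (6) holds for $i\ge1$.

It remains to verify (6) for $i=0$. By (5) and $\sigma_j^k\le2\sigma_j^{\min}$, the value $g_0(x^{k+1})$ exceeds the linearization of $f_0$ at $x^k$ by at least

$$
\tfrac18\rho\omega^2\|z^{k+1}-z^k\|^2=\tfrac38\nu\|z^{k+1}-z^k\|^2.
$$

The value $f_0(x^{k+1})$ exceeds that linearization by at most $\nu(t_{k+1}-t_k)^2+\frac\nu4\|u^{k+1}-u^k\|^2$. Consequently,

$$
f_0(x^{k+1})-g_0(x^{k+1})\le4\nu a_k^2.
$$

Take $\omega$ so small that $4\nu\le\min\{1,N_{\max}\}$. If $\mu_k=b_k^2$, then $4\nu a_k^2\le\mu_k$, as required.

For the other choice, let $c_X$ be a quarter of the shortest side of $X$. For small $\omega$,

$$
R_k\ge c_X\|\nabla f_0(x^k)\|\ge\frac{2c_X\nu a_k}{\omega\hat\sigma}\ge4\nu a_k.
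$$

Since $a_k$ is nonincreasing, $N_k\ge4\nu a_k$, and again $\mu_k=b_kN_k\ge4\nu a_k^2$. Finally, $t_k\ne0$ for all $k$, so the run never stops. ■

### 5.2 A function of Whitney's type

Let $n\ge4$, and identify $V$ with $\mathbb R^{n-1}$ through an orthonormal basis $e_1,\dots,e_{n-1}$. Let $B$ be the closed unit ball and let $P^\pm=\pm e_1$.

For small $\kappa>0$, the interior of $B$ contains at least a constant times $\kappa^{-(n-1)}$ disjoint closed balls of radius $\kappa$. We may thus fix $\kappa<1$ and disjoint balls $B_0,\dots,B_{M-1}\subset\operatorname{int}B$ of radius $\kappa$ such that

$$
M\kappa^{n-2+\beta}>1. \tag{14}
$$

In particular, $M\kappa>1$. Let $T_i$ be the map $u\mapsto\kappa u+\text{const}$ that sends $B$ onto $B_i$.

Choose pairwise disjoint polygonal paths $L_0,\dots,L_M$ as follows:

- $L_0$ joins $P^-$ to $T_0P^-$;
- $L_i$ joins $T_{i-1}P^+$ to $T_iP^-$, for $0<i<M$;
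- $L_M$ joins $T_{M-1}P^+$ to $P^+$.

Except for their endpoints, the paths are to lie in $\operatorname{int}B\setminus\bigcup B_i$. To obtain them, attach short disjoint segments to all the endpoints, and join the free ends one pair at a time. This is possible because, in dimension at least three, a connected open set remains connected when finitely many segments are removed.

Let $\chi$ and $\zeta$ be smooth functions on $\mathbb R$. We require $\chi=0$ on $(-\infty,-\frac12]$, $\chi=1$ on $[\frac12,\infty)$, $\zeta=0$ on $(-\infty,\frac32]$ and $\zeta=1$ on $[\frac52,\infty)$. Put

$$
h_0(u)=(1-\zeta(u_2))\chi(u_1)+\zeta(u_2)\frac{1+\sin(\pi u_1/2)}2.
$$

There is a smooth function $h_1$ such that

$$
h_1=h_0\ \text{ near }V\setminus\operatorname{int}B,\qquad h_1=\frac{i+h_0\circ T_i^{-1}}M\ \text{ near }B_i,\qquad h_1=\frac iM\ \text{ near }L_i.
$$

Indeed, these closed sets meet only at the endpoints of the paths. The prescriptions agree near those points, because $h_0=0$ near $P^-$ and $h_0=1$ near $P^+$. A partition of unity then gives $h_1$. The difference $h_1-h_0$ has compact support in $\operatorname{int}B$.

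For a word $w=(w_1,\dots,w_\ell)$, write $T_w=T_{w_1}\circ\dots\circ T_{w_\ell}$. We call $T_wB$ a *ball of level $\ell$*, and $T_wP^+$ its *exit*. Define

$$
\tilde h=h_0+\sum_{\ell\ge0}M^{-\ell}\sum_{|w|=\ell}(h_1-h_0)\circ T_w^{-1}. \tag{15}
$$

The terms of a given level have disjoint supports. Hence the derivatives of order $j$ of the $\ell$-th layer are $O((M\kappa^j)^{-\ell})$. Interpolating between the orders $n-2$ and $n-1$, the $C^{n-2,\beta}$ norm of this layer is $O((M\kappa^{n-2+\beta})^{-\ell})$. By (14), $\tilde h\in C^{n-2,\beta}$.

Set $h=c_h\tilde h$, with $c_h>0$ so small that $\|\nabla^2h\|\le1/2$ on $V$ and $\|\nabla h\|\le1$ on $B$. Outside $\operatorname{int}B$, the function $h$ and its gradient agree with those of $c_hh_0$. In particular,

$$
\nabla h=0\ \text{ if }u_1=\pm1,\qquad h(u)=c_h\frac{1+\sin(\pi u_1/2)}2\ \text{ if }u_2\ge\tfrac52. \tag{16}
$$

Let $\Gamma_0$ be the segment from $P^-$ to $P^+$, and let $\Gamma_{\ell+1}$ be the concatenation

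$$
L_0,\ T_0\Gamma_\ell,\ L_1,\ \dots,\ T_{M-1}\Gamma_\ell,\ L_M.
$$

Thus $\Gamma_\ell$ crosses the balls of level $\ell$ in lexicographic order, along diameters. Its other pieces are the paths $T_wL_i$ with $|w|<\ell$. It passes through all exits of level at most $\ell$. Put $\delta_\ell=(M\kappa)^{-\ell}$.

**Lemma 9.** *(i) $\|\nabla h\|\le\delta_\ell$ on $\Gamma_\ell$. The exit of the $j$-th ball of level $\ell$ is a critical point of $h$, and $\tilde h=jM^{-\ell}$ there.*

*(ii) A subpath of $\Gamma_\ell$ that contains at most $j$ complete diameters has length at most $C_1(j\kappa^\ell+1)$, where $C_1$ is independent of $j$ and $\ell$.*

**Proof:** (i) For $u\in B$, formula (15) gives

$$
\tilde h(T_iu)=h_1(T_iu)+\frac{\tilde h(u)-h_0(u)}M=\frac{i+\tilde h(u)}M.
$$

Hence $\nabla h(T_wu)=\delta_{|w|}\nabla h(u)$. On $L_i$, we have $\nabla\tilde h=\nabla h_1=0$, because the layers with $\ell\ge1$ are supported in the interiors of the small balls. So $\nabla h$ vanishes on every $T_wL_i$, and its norm is at most $\delta_\ell$ on the balls of level $\ell$. The statement on exits follows from $\tilde h(P^+)=1$ and $\nabla h(P^+)=0$.

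(ii) For $l\le\ell$, the path $\Gamma_\ell$ visits each ball of level $l$ once, and crosses $M^{\ell-l}$ diameters during the visit. The subpath therefore meets at most $jM^{l-\ell}+2$ balls of level $l$. Assign to a ball $T_wB$ the paths $T_wL_i$ if $|w|<\ell$, and its diameter if $|w|=\ell$. The length assigned to a ball of level $l$ is $O(\kappa^l)$. The total length is thus at most a constant times

$$
\sum_{l=0}^\ell(jM^{l-\ell}+2)\kappa^l\le\frac{j\kappa^\ell}{1-(M\kappa)^{-1}}+\frac2{1-\kappa}.\qquad■
$$

### 5.3 A run with a nonstationary limit point

Suppose that $b_k\to0$ and $\sum b_k^2=\infty$. For $k\ge k_0$, let $\ell(k)$ be the least $\ell$ with $\delta_\ell\le\theta\bar b_k$, and put $a_k=\delta_{\ell(k)}/\theta$. Then $a_k$ is nonincreasing and $\bar b_k/(M\kappa)<a_k\le\bar b_k$.

The indices with $\ell(k)=\ell$ form a finite, possibly empty, interval, which we call *stage $\ell$*. If it has $K_\ell$ elements, then

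$$
\sum_\ell K_\ell\delta_\ell^2=\theta^2\sum_ka_k^2=\infty. \tag{17}
$$

The next lemma shows that this divergence is enough to climb from $P^-$ to $P^+$.

**Lemma 10.** *Starting from $P^-$ at any index, one can reach $P^+$ by finitely many free steps within $B$.*

**Proof:** Remaining at a critical point is a free step, so we wait at $P^-$ until a new stage begins. During stage $\ell$, Lemma 9(i) allows us to advance along $\Gamma_\ell$ by an arclength of up to $\delta_\ell$ per step.

If $P^+$ is within arclength $K_\ell\delta_\ell$, we go there. Otherwise, we go to the farthest exit of level $\ell$ within that arclength, or stay in place if there is none. We then wait for the stage to end. The point reached is critical and lies on all later paths, so the procedure can continue.

Suppose that $P^+$ is never reached, and let $j_\ell$ be the number of diameters crossed in stage $\ell$. In that stage, $\tilde h$ increases by $j_\ell M^{-\ell}$. Hence $\sum_\ell j_\ell M^{-\ell}\le1$.

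Extend the subpath traveled in stage $\ell$ to the next exit of level $\ell$, or to $P^+$ if no exit remains. The extended subpath has length greater than $K_\ell\delta_\ell$ and contains at most $j_\ell+1$ diameters. By Lemma 9(ii) and the identity $\kappa^\ell\delta_\ell=M^{-\ell}$,

$$
K_\ell\delta_\ell^2\le C_1\left((j_\ell+1)M^{-\ell}+\delta_\ell\right).
$$

The right-hand side is summable, which contradicts (17). ■

**Proof of Theorem 2:** For (i), take $h=0$, $u^k=0$ and $a_k=\inf_j\bar b_j>0$. By Lemma 8, the run eventually alternates between two interior points at which $\nabla f_0\ne0$.

For (ii), part (i) allows us to assume that $b_k\to0$. Take $h$ and $a_k$ as constructed above, and put $A^\pm=P^\pm+3e_2$. Starting from $u^{k_0}=P^-$, we repeat the following cycle.

1. Move from $P^-$ to $P^+$ by Lemma 10.

2. Move along the segment from $P^+$ to $A^+$ by free steps. This segment is critical by (16), and finitely many steps suffice because $\sum a_k=\infty$. Take one more free step, to $A^+-\theta a_ke_1$.

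3. Take descent steps. By (16), the points have the form $u^k=\xi_ke_1+3e_2$, where
$$
\xi_{k+1}=\xi_k-\tau_kG(\xi_k),\qquad G(\xi)=\frac{\pi c_h}4\cos\frac{\pi\xi}2.
$$
The bound on $\nabla^2h$ gives $0<G(\xi)\le(1-|\xi|)/2$ on $(-1,1)$. If these steps were continued indefinitely, $\xi_k$ would therefore decrease to $-1$, by decrements of at most $1/2$. In particular, some $\xi_k$ lies in $[-\frac12,\frac12]$.

   Since $\tau_k>1/2$ and $G'(-1)>0$, the convergence would be geometric. As $\sum a_k^2=\infty$, some later index satisfies $1+\xi_k\le\theta a_k$. At that index, $\|\nabla h(u^k)\|\le\theta a_k$, and we take a free step to $A^-$.

4. Return to $P^-$ by finitely many free steps along the critical segment from $A^-$.

Each cycle is finite, and the resulting sequence is admissible. Lemma 8 realizes it as a run of Algorithm 1. Infinitely many $u^k$ lie on the compact segment $\{\xi e_1+3e_2:|\xi|\le\frac12\}$, on which $\nabla h\ne0$. Hence the run has a limit point in $\operatorname{int}X$ at which $\nabla f_0\ne0$. All constraints are inactive there, so it is not a KKT point.

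For rule (R2), perform the construction in the first $n-1$ variables, add the term $Kx_n$ to $f_0$, and start with $x_n=x_n^{\min}$. For large $K>0$,

$$
\rho_0^*\le\eta_0^{\max}\hat\sigma^2-\frac{2\sigma_n^{\min}K}n<0
$$

at every iteration, so $\rho_0$ follows (R1). By separability, the last variable stays at its bound, and it contributes nothing to $R_k$. The parameters $\rho_i$ with $i\ge1$ are bounded independently of $\omega$, which is all that Lemma 8 requires of them. The same argument therefore applies. ■

Together, the two theorems characterize the admissible nonincreasing sequences.

**Corollary 2.** *Fix $n\ge1$ and $r\ge2$, assume (11), and use rule (R1). Let $b_k>0$ be nonincreasing, and let $\mu_k=b_k^2$ or $\mu_k=b_kN_k$. Every run of Algorithm 1 on every $C^r$ problem has only KKT limit points if and only if*

$$
\sum_kb_k^2<\infty,\qquad\text{or}\qquad b_k\to0\ \text{ and }\ r\ge n-1.
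$$

*With rule (R2), the same equivalence holds provided that $n\ge2$ and $n\ne r+2$.*

**Proof:** Sufficiency follows from cases (c) and (a) of Theorem 1, because $N_k\le\min\{R_k,N_{\max}\}$. Necessity follows from Theorem 2. ■

## 6 Conclusions

For data of class $C^r$ with $r\ge\max\{2,n-1\}$, the MMA with the relaxed conservative condition is globally convergent under any forcing sequence that tends to zero. The same holds in every dimension for semialgebraic $C^2$ data, and for almost every linear perturbation of a $C^2$ problem. For arbitrary $C^2$ data, the exponent $1.1$ in the residual-based rule of [6] can be replaced by any exponent above $1/2$. These results apply to both curvature rules and to every updating of the asymptotes within $S$.

The counterexamples rely on a free choice of $\sigma^k$ in a set $S$ satisfying (11). They do not decide whether the particular updating of the asymptotes proposed in [15] tolerates more when $r\le n-2$. For the spectral rule, the necessity of summability in the case $n=r+2$ also remains open.
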